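\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\IRPN}{\textsf{IRPN}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{The Exact Local Order of the Inexact Regularized Proximal Newton Method under H\"olderian Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inexact regularized proximal Newton (\IRPN) method of Yue, Zhou, and So for minimizing the sum of a smooth convex function $f$ and a closed convex function $g$. The method regularizes the Hessian by the $\rho$-th power of a residual. Suppose that $f$ is of class $C^{2+p}$, where $0<p\le2$, and that a H\"olderian error bound with exponent $q$ holds. We prove that the residual converges with $Q$-order
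\[
\sigma=q+\min\Big\{\rho,\;pq,\;\frac{1+q}2\Big\}-\big(\rho-\min\{pq,1\}\big)_+
\]
whenever $\sigma>1$, and that the underlying one-step estimate is tight for all such $p,q,\rho$. The original Armijo line search is kept and no constant needs tuning; for $\rho\ge pq$, the inner accuracy is measured by a subgradient. Earlier analyses need $q>1/2$ and give order at most $2q$. When $f$ has a Lipschitz third derivative, we obtain order $(1+3q)/2$ for every $q>1/3$, and the threshold $1/3$ is optimal even for polynomials. Under the original assumptions of Yue, Zhou, and So, the exact worst-case order is $2-|\rho-1|$ for $0<\rho<2$, and the iterates can fail to converge for every $\rho\ge2$.
\end{abstract}

\section{Introduction}

Regularized regression and classification lead to problems of the form
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\{F(x):=f(x)+g(x)\},
\end{equation}
where $f,g$ are closed proper convex functions, $f$ is smooth, and $g$ need not be. Sequential quadratic approximation (SQA) methods, or proximal Newton methods, repeatedly replace $f$ by a quadratic model and approximately solve the resulting \emph{inner problem}. Their classical local theory assumes strong convexity \cite{LSS,BNO}, which often fails in applications.

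Extending work of Li et al.~\cite{LFQY} on smooth problems, Yue, Zhou, and So~\cite{YZS} replaced strong convexity by the Luo-Tseng error bound (EB) property. Their method, \IRPN, adds $c\,r(x^k)^\rho I$ to the Hessian, where $r$ is the proximal gradient residual, and performs an Armijo line search. For a Lipschitz Hessian, their main theorem gives $Q$-order $1+\rho$ when $0<\rho<1$. It gives $Q$-quadratic convergence when $\rho=1$, provided that the constants of the algorithm are suitably related to the unknown EB constant.

Later work considered the H\"olderian EB $\dist(x,\X)\le\kappa\, r(x)^q$, where $\X$ is the solution set. Mordukhovich et al.~\cite{MYZZ} proved superlinear convergence for $q>1/2$ and removed the restriction on the constants by changing the acceptance rule. Non-convex versions appear in \cite{LPWY,DK}, and Liu, Pan, and Qian~\cite{LPQ} obtained order $2q$ for $q>1/2$ with a cubic regularizer. The strongest results we know for the \IRPN\ step are those of Lee and Wright~\cite{LW}, which also cover generalized equations and approximate Hessians. For a $p$-H\"older Hessian with $p\le1$, they give the residual the $Q$-order
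\begin{equation}\label{eq:LW}
\min\{q+\rho,\ (1+p)q,\ (1+p)(q+pq-\rho)\}
\end{equation}
when this exceeds one, and they secure unit steps by a new line search. For $p=1$ and suitable $\rho$, they show that $\dist(x^k,\X)$ converges $Q$-superlinearly if $q>(\sqrt{33}-1)/8\approx0.593$. None of these results gives superlinear convergence for $q\le1/2$. Tensor methods can pass this threshold on uniformly convex problems~\cite{DN}, but they use models of higher degree.

In this paper, we determine the exact order of the \IRPN\ step. Our contributions are as follows.

First, we prove the order $\sigma$ displayed in the abstract for all $p\in(0,2]$ (Theorem~\ref{thm:main}). For $p\le1$ it equals $(1+p)q-|\rho-pq|$, which is strictly larger than \eqref{eq:LW} whenever $\rho>pq$. For $p=q=1$, the admissible range grows from $\rho<3/2$ to $\rho<2$. For $p=1$, the threshold $0.593$ drops to $1/\sqrt3\approx0.577$.

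Second, the case $p>1$ shows that \IRPN\ benefits from smoothness of the third derivative, although it never evaluates that derivative. For $p=2$, the method exactly as stated in \cite{YZS}, with $\rho=2/3$, is superlinearly convergent for every $q>1/3$. The best choice of $\rho$ gives order $(1+3q)/2$, which exceeds $2q$ for all $q<1$.

Third, we show that the original line search eventually accepts unit steps for all values of the constants. For $\rho\ge pq$, we ask that the inner accuracy be certified by a subgradient, which one proximal gradient step on the model provides.

Fourth, we give matching examples (Theorem~\ref{thm:sharp}). They show that the one-step order $\sigma$, the threshold $q>1/(1+p)$, and the range $\rho<2$ are optimal, and that the subgradient certificate cannot simply be omitted.

Our analysis follows the outline of \cite{YZS}: bound the step by monotonicity, bound the new residual, and show that the unit step is accepted. The improvement comes from using convexity in the Taylor remainders. It is classical that $\nabla f$ is constant on $\X$~\cite{Man}. We use the fact that the null space of $\nabla^2f$ is also constant on $\X$; by contrast, Yen et al.~\cite{YHRD} assume a constant null space away from $\X$ as well. For $p>1$, we also use the principle that convexity constrains the third derivative, which Nesterov~\cite{Nes} exploited for tensor methods.

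Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:ex} the examples. Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $F^*$ for the optimal value, $\bar x$ for the projection of $x$ onto $\X$, and $\delta(x)=\|x-\bar x\|$. We put $t_+=\max\{t,0\}$ and $\|h\|_G=(h^TGh)^{1/2}$ for $G\succeq0$. The relation $u\lesssim v$ means $u\le Cv$, where $C$ may depend on the problem and on the parameters of the algorithm, but not on the points considered. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

\section{Preliminaries}\label{sec:prelim}

The following assumption, taken from \cite{YZS}, is in force throughout.

\begin{ass}\label{a:basic}
The functions $f,g:\R^n\to(-\infty,+\infty]$ are closed, proper, and convex, and $\X\neq\emptyset$. On an open set $\mathcal U\supseteq\dom g$, the function $f$ is twice continuously differentiable and $\nabla f$ is $L_1$-Lipschitz.
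\end{ass}

The other two assumptions concern a neighborhood of a single point $x^*\in\X$.

\begin{ass}\label{a:smooth}
For some $p\in(0,2]$, the function $f$ is of class $C^{2+p}$ near $x^*$. For $p\le1$, this means that $\nabla^2f$ is $p$-H\"older. For $p>1$, it means that $\nabla^3f$ exists and is $(p-1)$-H\"older.
\end{ass}

\subsection{Optimality Conditions and Residual Functions}

Let $R(x)=x-\prox_g(x-\nabla f(x))$ and $r(x)=\|R(x)\|$, so that $r(x)=0$ exactly when $x\in\X$. We need three standard properties; cf.~\cite{DL,YZS}.

\begin{fact}\label{f:res}
Let $x,y\in\dom g$ and $x'=x-R(x)$.
\begin{enumerate}
\item[(a)] $r(x)\le\dist(0,\partial F(x))$ and $|r(x)-r(y)|\le(L_1+2)\|x-y\|$. In particular, $r(x)\lesssim\delta(x)$.
\item[(b)] $\dist(0,\partial F(x'))\le(L_1+1)r(x)$, and hence $F(x')-F^*\le(L_1+1)r(x)\delta(x')$.
\item[(c)] $r(x)^2\le2(L_1+1)(F(x)-F^*)$.
\end{enumerate}
\end{fact}

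Part (a) follows from the non-expansiveness of $\prox_g$. Part (b) follows from $R(x)-\nabla f(x)\in\partial g(x')$. The same inclusion gives $F(x-tR(x))\le F(x)-(t-L_1t^2/2)r(x)^2$ for $t\in[0,1]$, and $t=1/(L_1+1)$ yields (c).

\subsection{The H\"olderian Error Bound Property}

\begin{ass}\label{a:eb}
For some $q\in(0,1]$ and $\kappa>0$, we have $\delta(x)\le\kappa\,r(x)^q$ for all $x\in\dom g$ near $x^*$.
\end{ass}

This property is known to be a growth condition \cite{DL,MYZZ}. We include the short argument.

\begin{fact}\label{f:growth}
Assumption~\ref{a:eb} holds if and only if $\delta(x)^{1+1/q}\lesssim F(x)-F^*$ near $x^*$.
\end{fact}

\begin{proof}
Under the growth condition, Fact~\ref{f:res}(b) gives $\delta(x')\lesssim r(x)^q$, and $\delta(x)\le\delta(x')+r(x)$. Conversely, let $\Delta=F(x)-F^*\in(0,\infty)$, $t=\delta(x)^2/(8\Delta)$, and $z=\prox_{tF}(x)$. Then $\|z-x\|\le\delta(x)/2$ and $r(z)\le\|z-x\|/t\le4\Delta/\delta(x)$. Hence $\delta(x)/2\le\delta(z)\le\kappa(4\Delta/\delta(x))^q$.
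\end{proof}

The \emph{Luo-Tseng EB property} asks that for each $\bar F\ge F^*$ there be $\kappa,\epsilon>0$ such that $\delta(x)\le\kappa r(x)$ whenever $F(x)\le\bar F$ and $r(x)\le\epsilon$. Applying it at $x'$ and using Fact~\ref{f:res} gives
\begin{equation}\label{eq:LT}
\delta(x)\lesssim r(x)\quad\text{for all }x\in\dom g\text{ with }\delta(x)\text{ sufficiently small}.
\end{equation}
Thus it implies Assumption~\ref{a:eb} with $q=1$ at every solution. By compactness, the converse holds if $F$ has bounded level sets.

\section{The Inexact Regularized Proximal Newton Method}\label{sec:alg}

At an iterate $x^k\notin\X$, put $\mu_k=c\,r(x^k)^\rho$ and $H_k=\nabla^2f(x^k)+\mu_kI$, and define
\begin{align*}
\ell_k(x)&=f(x^k)+\nabla f(x^k)^T(x-x^k)+g(x),\\
m_k(x)&=\ell_k(x)+\tfrac12\|x-x^k\|_{H_k}^2,\\
R_k(x)&=x-\prox_g\big(x-\nabla f(x^k)-H_k(x-x^k)\big).
\end{align*}
The inner tolerance is $\epsilon_k=\eta\min\{r(x^k),r(x^k)^{1+\rho}\}$. Algorithm~\ref{alg} is the method of \cite{YZS}, except that $\rho$ may exceed one. We assume that it does not reach $\X$ in finitely many steps.

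\begin{algorithm}[ht]
\caption{\IRPN}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\dom g$, $0<\theta<\zeta<1/2$, $\eta,\beta\in(0,1)$, $c>0$, $\rho>0$.
\FOR{$k=0,1,2,\dots$}
\STATE find $\hat x^{k+1}\in\dom g$ such that
\begin{equation}\label{eq:inex}
\|R_k(\hat x^{k+1})\|\le\epsilon_k,\qquad m_k(\hat x^{k+1})-m_k(x^k)\le\zeta\big(\ell_k(\hat x^{k+1})-\ell_k(x^k)\big)
\end{equation}
\STATE put $d^k=\hat x^{k+1}-x^k$ and let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\[
F(x^k)-F(x^k+\alpha d^k)\ge\theta\big(\ell_k(x^k)-\ell_k(x^k+\alpha d^k)\big)
\]
\STATE put $x^{k+1}=x^k+\alpha_kd^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\Lambda_k=\ell_k(x^k)-\ell_k(\hat x^{k+1})$, the second condition in \eqref{eq:inex} reads
\begin{equation}\label{eq:Lam}
\tfrac12\|d^k\|_{H_k}^2\le(1-\zeta)\Lambda_k.
\end{equation}
We say that the \emph{subgradient test} holds if, in addition to \eqref{eq:inex},
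\begin{equation}\label{eq:sub}
\dist(0,\partial m_k(\hat x^{k+1}))\le\epsilon_k.
\end{equation}
This inequality implies the first condition in \eqref{eq:inex}, and it is mentioned in \cite{MYZZ} as a way of verifying that condition.

Any convergent inner solver can meet the test. Indeed, as in \cite{YZS}, the definition of $R_k$ gives
\begin{equation}\label{eq:polish}
(I-H_k)R_k(z)\in\partial m_k(z-R_k(z))\quad\text{for all }z\in\R^n.
\end{equation}
Let $z_j$ tend to the minimizer $\tilde x$ of $m_k$, and put $y_j=z_j-R_k(z_j)$. Then $y_j\to\tilde x$ and $\dist(0,\partial m_k(y_j))\to0$. Hence $m_k(y_j)\to m_k(\tilde x)$ and $\ell_k(y_j)\to\ell_k(\tilde x)$. Optimality of $\tilde x$ gives $\ell_k(x^k)-\ell_k(\tilde x)\ge\|\tilde x-x^k\|^2_{H_k}>0$, so $\tilde x$ satisfies \eqref{eq:Lam} strictly. Therefore $y_j$ satisfies \eqref{eq:inex} and \eqref{eq:sub} for large $j$.

\section{Convergence Analysis of \IRPN}\label{sec:conv}

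The global convergence argument of \cite{YZS} applies to every $\rho>0$.

\begin{prop}\label{p:global}
The line search is finite, $r(x^k)\to0$, and every accumulation point of $\{x^k\}$ lies in $\X$.
\end{prop}

\begin{proof}
For $\alpha\in(0,1]$, we have $\ell_k(x^k)-\ell_k(x^k+\alpha d^k)\ge\alpha\Lambda_k$ and $(F-\ell_k)(x^k+\alpha d^k)\le L_1\alpha^2\|d^k\|^2/2$. By \eqref{eq:Lam}, any such $\alpha\le\mu_k/L_1$ is accepted. Hence
\[
F(x^k)-F(x^{k+1})\ge\tfrac\theta2\min\{1,\beta\mu_k/L_1\}\,\mu_k\|d^k\|^2 .
\]
Moreover, $(1-\eta)r(x^k)\le\|R_k(x^k)-R_k(\hat x^{k+1})\|\le(L_1+\mu_k+2)\|d^k\|$, and $\{\mu_k\}$ is bounded by Fact~\ref{f:res}(c). Since the decreases in $F$ tend to zero, so does $r(x^k)$. The last claim follows from Fact~\ref{f:res}(b) and the closedness of $F$.
\end{proof}

To state the local results, define
\begin{equation}\label{eq:exp}
\nu=\min\Big\{pq,\frac{1+q}2\Big\},\quad \lambda=\min\{pq,1\},\quad \tau=q-(\rho-\lambda)_+,\quad \sigma=\tau+\min\{\rho,\nu\},
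\end{equation}
and put $\sigma'=\min\{\sigma,(1+\rho)q\}$. Note that $\nu\le\lambda\le1$, and that $\sigma'=(1+\rho)q$ if $\rho\le\lambda$. If $\sigma>1$, then
\begin{equation}\label{eq:expfacts}
\tau>0,\qquad (1+p)q\ge pq+\tau\ge\nu+\tau\ge\sigma>1,\qquad \sigma\le1+\rho.
\end{equation}

\begin{prop}\label{p:local}
Suppose that Assumptions~\ref{a:smooth} and~\ref{a:eb} hold at $x^*$ and that $\sigma>1$. If $x^k$ is sufficiently close to $x^*$, then
\begin{enumerate}
\item[(i)] $\|d^k\|\lesssim\delta(x^k)\,r(x^k)^{-(\rho-\lambda)_+}\lesssim r(x^k)^\tau$ and $r(\hat x^{k+1})\lesssim r(x^k)^\sigma$;
\item[(ii)] $\delta(\hat x^{k+1})\lesssim\delta(x^k)^{\sigma'}$, provided that $\sigma'>1$ and either $\rho\le\lambda$ or $p\le1$;
\item[(iii)] $\alpha_k=1$, provided that $\rho<pq$ or the subgradient test holds.
\end{enumerate}
\end{prop}

\begin{thm}[Convergence and Local Order of \IRPN]\label{thm:main}
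Let $c,\eta,\theta,\zeta,\beta$ be any constants allowed in Algorithm~\ref{alg}. Suppose that Assumptions~\ref{a:smooth} and~\ref{a:eb} hold at an accumulation point $x^*$ of $\{x^k\}$ and that $\sigma>1$. If $\rho\ge pq$, suppose also that the subgradient test is used. Then $x^k\to x^*$, and for all large $k$ we have $\alpha_k=1$ and
\begin{enumerate}
\item[(i)] $r(x^{k+1})\lesssim r(x^k)^\sigma$ and $\|x^k-x^*\|\lesssim r(x^k)^\tau$, so that the residuals have $Q$-order at least $\sigma$ and the iterates have $R$-order at least $\sigma$;
\item[(ii)] $\delta(x^{k+1})\lesssim\delta(x^k)^{\sigma'}$, if $\sigma'>1$ and either $\rho\le\lambda$ or $p\le1$;
\item[(iii)] $\|x^{k+1}-x^*\|\lesssim\|x^k-x^*\|^{(1+\rho)q}$, if $(1+\rho)q>1$ and $\rho\le\lambda$.
\end{enumerate}
\end{thm}

An accumulation point exists whenever $\X$ is bounded, because $F$ then has bounded level sets. The largest value of $\sigma$ is $q+\nu$, attained for $\nu\le\rho\le\lambda$. It exceeds one exactly when $q>1/(1+p)$. For $p=1$, the condition $\sigma'>1$ reads $(1-q)/q<\rho<3q-1$, which can be met exactly when $q>1/\sqrt3$. Taking $p=2$ gives the following consequence, in which the subgradient test is not needed.

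\begin{coro}\label{c:third}
Suppose that $\nabla^3f$ is Lipschitz near an accumulation point $x^*$ at which Assumption~\ref{a:eb} holds with $q>1/3$. For $\rho=2/3$ and for $\rho=(1+q)/2$, the iterates converge to $x^*$, and the residuals have $Q$-order at least $q+2/3$ and $(1+3q)/2$, respectively. If $q>1/2$ and $\rho=1$, then the iterates converge with $Q$-order at least $2q$.
\end{coro}

In the setting of \cite{YZS}, no accumulation point needs to be assumed.

\begin{coro}\label{c:LT}
Suppose that $\nabla^2f$ is Lipschitz on $\mathcal U$, that the Luo-Tseng EB property holds, and that the subgradient test is used. For every $\rho\in(0,2)$ and all values of the other constants, the iterates converge to a solution, and the residuals have $Q$-order at least $2-|\rho-1|$. For $\rho\le1$, the iterates have $Q$-order at least $1+\rho$.
\end{coro}

The idea of the proof is as follows. Earlier analyses bound the linearization error of $\nabla f$ along a step $d$ by a power of $\|d\|$. This is wasteful, because the long part of a step lies in the null space of $\nabla^2f(x^*)$, where convexity forces the Hessian to be small. Lemmas~\ref{l:null}--\ref{l:taylor} make this precise. Lemmas~\ref{l:a} and~\ref{l:step} then bound the remaining component and the length of the step in terms of the residual.

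\subsection{Technical Lemmas}

Throughout this subsection, the hypotheses of Proposition~\ref{p:local} hold. Subtract from $f$ its linearization at $x^*$, and add this linearization minus $F^*$ to $g$. This changes neither $r$ nor the algorithm. Since $-\nabla f(x^*)\in\partial g(x^*)$, we may therefore assume that
\begin{equation}\label{eq:norm}
f\ge0,\quad g\ge0,\quad F^*=0,\qquad\text{so that}\qquad f=g=0,\quad\nabla f=0,\quad0\in\partial g\quad\text{on }\X .
\end{equation}
Let $A=\nabla^2f(x^*)$, let $Q$ be the orthogonal projector onto $N=\ker A$, and let $P=I-Q$.

\begin{lemma}\label{l:null}
Every $z\in\X$ satisfies $P(z-x^*)=0$ and $\nabla^2f(z)Q=0$.
\end{lemma}

\begin{proof}
Since $f$ vanishes on $[x^*,z]$, we have $\|z-x^*\|_A=0$, which is the first claim. Let $h\in N$, $t\in(0,1)$, and $z_t=(1-t)x^*+tz\in\X$. By convexity,
\[
0\le f(z_t+(1-t)sh)\le(1-t)f(x^*+sh)+tf(z)=o(s^2)\quad\text{as }s\to0 .
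\]
Thus $h^T\nabla^2f(z_t)h=0$. As $\nabla^2f(z_t)\succeq0$, we get $\nabla^2f(z_t)h=0$. Now let $t\to1$.
\end{proof}

Define
\[
a(x)=\|P(x-x^*)\|,\qquad \omega(x)=a(x)+\delta(x)^p,\qquad b(x)=a(x)^2+\delta(x)^{1+p}.
\]
By Lemma~\ref{l:null}, $a(x)=\|P(x-\bar x)\|\le\delta(x)$. From now on, $a,b,\omega,\delta,r$ without an argument are evaluated at $x$, and we write $G=\nabla^2f(x)$ and $e=x-\bar x$. Estimates are asserted in a small ball around $x^*$, and $o(\cdot)$ refers to the limit as the points tend to $x^*$.

\begin{lemma}\label{l:block}
The following estimates hold.
\begin{enumerate}
\item[(i)] $\|QGQ\|\lesssim\delta^p$ and $\|GQ\|\lesssim\omega$.
\item[(ii)] $\|Ph\|\lesssim\|Ph\|_G\le\|h\|_G+O(\omega)\|h\|$ for all $h\in\R^n$.
\item[(iii)] Uniformly in $t\in[0,1]$, the matrix $M_t=\nabla^2f(\bar x+te)-A$ satisfies
\[
\|PM_te\|\le o(a)+O(\delta^{1+p}),\qquad\|QM_te\|\lesssim b,\qquad|e^TM_te|\le o(a^2)+O(\delta^{2+p}).
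\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $p\le1$, Lemma~\ref{l:null} gives $\|GQ\|=\|(G-\nabla^2f(\bar x))Q\|\lesssim\delta^p$. Let $p>1$ and $T=\nabla^3f(\bar x)$. For $h\in N$, the function $z\mapsto h^T\nabla^2f(z)h$ is non-negative on a full neighborhood of $\bar x$ and vanishes at $\bar x$. Its gradient there is zero; that is, $T[h,h,\cdot]=0$. By polarization and symmetry, $T$ vanishes whenever two of its arguments lie in $N$. Hence the matrix $T[e]$ satisfies $QT[e]Q=0$ and $T[e]Q=T[Pe]Q$. Both bounds now follow from $G=\nabla^2f(\bar x)+T[e]+O(\delta^p)$.

(ii) The first inequality holds because $A$ is positive definite on $N^\perp$ and $G\to A$. The second follows from the first and
\[
\|Ph\|_G^2=(Ph)^TGh-(Ph)^TGQh\le\|Ph\|_G\|h\|_G+O(\omega)\|Ph\|\,\|h\|.
\]

(iii) We have $\|PM_tP\|=o(1)$. Part (i) at $\bar x+te$ gives $\|PM_tQ\|\lesssim\omega$ and $\|QM_tQ\|\lesssim\delta^p$. Thus $\|PM_te\|\le o(a)+O(\omega\delta)$ and $\|QM_te\|\lesssim\omega a+\delta^{1+p}$, which give the first two bounds. For the third, use $|e^TM_te|\le a\|PM_te\|+\delta\|QM_te\|$.
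\end{proof}

For $d=y-x$, define the Taylor remainders
\[
E(x,y)=\nabla f(y)-\nabla f(x)-Gd,\qquad B(x,y)=f(y)-f(x)-\nabla f(x)^Td .
\]

\begin{lemma}\label{l:taylor}
Fix $\varepsilon>0$. For $x,y$ near $x^*$, with constants that may depend on $\varepsilon$,
\begin{align}
\|E(x,y)\|&\lesssim(\omega+\omega(y))\|d\|,\label{eq:T1}\\
B(x,y)&\le(\tfrac12+\varepsilon)\|d\|_G^2+O\big((\delta+\delta(y))^p\|d\|^2\big),\label{eq:T2}\\
B(x,y)&\le(\tfrac12+\varepsilon)\|d\|_G^2+o\big(a^2+a(y)^2\big)\notag\\
&\qquad+O\big(\delta^{2+p}+\delta(y)^{2+p}+\delta^{1+p}\|d\|+\delta^{2p}\|d\|^2\big).\label{eq:T3}
\end{align}
\end{lemma}

\begin{proof}
Let $W_t=\nabla^2f(x+td)-G$, so that
\[
E(x,y)=\int_0^1W_td\,dt,\qquad B(x,y)-\tfrac12\|d\|_G^2=\int_0^1(1-t)\,d^TW_td\,dt.
\]
The functions $a(\cdot)$ and $\delta(\cdot)$ are convex. Hence Lemma~\ref{l:block}(i) gives $\|W_tQ\|\lesssim\omega+\omega(y)$ and $\|QW_tQ\|\lesssim(\delta+\delta(y))^p$. Also, $\|Pd\|\le a+a(y)\le\delta+\delta(y)$. If $p\ge1$, then $\|W_tPd\|\lesssim\|d\|\,\|Pd\|$. If $p<1$, then $\|W_tPd\|\lesssim\|d\|^p\|Pd\|\le\|d\|\,\|Pd\|^p$. In both cases, \eqref{eq:T1} follows.

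Next,
\[
d^TW_td\le o(1)\|Pd\|^2+O(\omega+\omega(y))\|Pd\|\,\|d\|+O\big((\delta+\delta(y))^p\big)\|d\|^2.
\]
Bound $\|Pd\|$ by Lemma~\ref{l:block}(ii) and apply Young's inequality. This gives \eqref{eq:T2}, because $p\le2$ implies $\omega(\cdot)^2\lesssim\delta(\cdot)^p$.

Finally, let $\varphi=f-\frac12\|\cdot-x^*\|_A^2$. Both $\varphi$ and $\nabla\varphi$ vanish on $\X$, so
\begin{equation}\label{eq:phi}
\nabla\varphi(x)=\int_0^1M_te\,dt,\qquad\varphi(x)=\int_0^1(1-t)\,e^TM_te\,dt.
\end{equation}
We have $B(x,y)-\frac12\|d\|_A^2=\varphi(y)-\varphi(x)-\nabla\varphi(x)^Td$. By Lemma~\ref{l:block}(iii), applied at $x$ and at $y$, this is at most
\[
o\big(a^2+a(y)^2\big)+O\big(\delta^{2+p}+\delta(y)^{2+p}\big)+o(a)\|Pd\|+O(b)\|d\|.
\]
By Lemma~\ref{l:block}(ii),
\[
\|d\|_A^2=\|Pd\|^2_A\le(1+o(1))\|Pd\|_G^2\le(1+2\varepsilon)\|d\|_G^2+O(\omega^2\|d\|^2).
\]
Since $\|Pd\|\le a+a(y)$ and $\|d\|=o(1)$, we obtain \eqref{eq:T3}.
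\end{proof}

\begin{lemma}\label{l:a}
For $x\in\dom g$ near $x^*$,
\[
\delta^{2+p}=o(F(x)),\qquad a^2\lesssim F(x),\qquad a^2\lesssim r\delta,\qquad\omega\lesssim r^\nu,\qquad b\lesssim\delta r^\lambda.
\]
\end{lemma}

\begin{proof}
The first claim follows from Fact~\ref{f:growth} and $(1+p)q>1$. By \eqref{eq:phi} and Lemma~\ref{l:block}(iii),
\[
a^2\lesssim\tfrac12\|x-x^*\|_A^2\le f(x)+o(a^2)+O(\delta^{2+p}).
\]
Since $f\le F$, the second claim follows. Apply it at $x'=x-R(x)$. Fact~\ref{f:res} gives $a(x')^2\lesssim r\delta(x')\lesssim r\delta$, so $a\le a(x')+r\lesssim\sqrt{r\delta}$. The last two claims follow from this and $\delta\lesssim r^q$.
\end{proof}

We now consider one iteration and write $x=x^k$, $\hat x=\hat x^{k+1}$, $\mu=\mu_k$, and $\Lambda=\Lambda_k$. If the subgradient test holds, put $y=\hat x$. Otherwise, put $y=\hat x-R_k(\hat x)$. By \eqref{eq:sub} or \eqref{eq:polish}, there is a vector $v$ with
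\begin{equation}\label{eq:v}
v\in\partial m_k(y),\qquad\|v\|+\|\hat x-y\|\lesssim\mu r\lesssim\mu\delta .
\end{equation}
It follows that
\begin{equation}\label{eq:xi}
\xi:=v+E(x,y)-\mu(y-x)\in\partial F(y).
\end{equation}

\begin{lemma}\label{l:step}
Let $S=\delta+b/\mu$. Then $\|y-\bar x\|+\|y-x\|+\|\hat x-x\|\lesssim S$, and
\[
S\lesssim\delta\,r^{-(\rho-\lambda)_+}\lesssim\min\{r^\tau,\delta^{\tau/q}\}.
\]
In particular, $y$ and $\hat x$ tend to $x^*$ as $x$ does.
\end{lemma}

\begin{proof}
Let $w=y-\bar x$ and $u=E(x,\bar x)=Ge-\nabla f(x)$. We have $v-\nabla f(x)-(G+\mu I)(w-e)\in\partial g(y)$ and $0\in\partial g(\bar x)$. Monotonicity of $\partial g$ gives
\begin{equation}\label{eq:mono}
\|w\|_G^2+\mu\|w\|^2\le(v+\mu e+u)^Tw .
\end{equation}
By \eqref{eq:T1}, $\|u\|\lesssim\omega\delta\le a\delta+b$. Since $u=M_1e-\int_0^1M_te\,dt$, we also have $\|Qu\|\lesssim b$. Using Lemma~\ref{l:block}(ii) and $a\delta\omega\lesssim b$, we get
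\[
|u^Tw|\lesssim a\delta\|Pw\|+b\|w\|\lesssim a\delta\|w\|_G+b\|w\|.
\]
Insert this into \eqref{eq:mono} and absorb $\|w\|_G$ by Young's inequality. The result is $\mu\|w\|^2\lesssim a^2\delta^2+\mu S\|w\|$. Hence $\|w\|\lesssim a\delta/\sqrt\mu+S$, and $a\delta/\sqrt\mu\le\delta^2+a^2/\mu\le S$. Together with \eqref{eq:v}, this proves the first claim. The second follows from $b\lesssim\delta r^\lambda$ and $\delta\lesssim r^q$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:local}}

\emph{Part (i).} The bound on $d^k$ is in Lemma~\ref{l:step}. By \eqref{eq:xi}, \eqref{eq:v}, and \eqref{eq:T1},
\begin{equation}\label{eq:ry}
r(y)\le\|\xi\|\lesssim(\mu+\omega+\omega(y))\,S .
\end{equation}
Lemmas~\ref{l:a} and~\ref{l:step} then give $r(y)\lesssim r^\sigma+r(y)^\nu r^\tau$. If $r(y)>r$, then \eqref{eq:expfacts} yields $r(y)\lesssim r(y)^\sigma$, which is impossible for small $r(y)>0$. Thus $r(y)\le r$, and so $r(y)\lesssim r^\sigma$. Finally, $r(\hat x)\le r(y)+O(r^{1+\rho})\lesssim r^\sigma$.

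\emph{Part (ii).} Since $\|\hat x-y\|\lesssim\delta^{1+\rho}$, it suffices to bound $\delta(y)$.

Suppose that $\rho\le\lambda$. Then $\delta(y)\lesssim S\lesssim\delta$. Also $\rho\le\min\{p,1\}$, so $\mu+\omega+\omega(y)\lesssim\delta^\rho$. Now \eqref{eq:ry} and Assumption~\ref{a:eb} give $\delta(y)\lesssim\delta^{(1+\rho)q}$.

Suppose that $p\le1$ and $\rho>\lambda$. Then $\omega(\cdot)\lesssim\delta(\cdot)^p$, $\mu S\lesssim\delta^{1+\rho}+\delta^{1+p}$, and $\sigma=pq+\tau$. Using $S\lesssim\delta^{\tau/q}$ in \eqref{eq:ry}, we obtain
\[
\delta(y)\lesssim r(y)^q\lesssim\delta^{\sigma'}+\delta(y)^{pq}\delta^\tau.
\]
As in part (i), $\sigma'>1$ rules out $\delta(y)>\delta$, and the claim follows.

\emph{Part (iii).} Let $d=\hat x-x$, $B=B(x,\hat x)$, and $\Delta=F(x)$. Since $F(x)-F(\hat x)=\Lambda-B$, the unit step is accepted exactly when
\begin{equation}\label{eq:accept}
B\le(1-\theta)\Lambda .
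\end{equation}
Fix $\varepsilon>0$ such that $\vartheta:=(1+2\varepsilon)(1-\zeta)<1-\theta$. By \eqref{eq:Lam},
\begin{equation}\label{eq:slack}
(\tfrac12+\varepsilon)\big(\|d\|_G^2+\mu\|d\|^2\big)\le\vartheta\Lambda .
\end{equation}
Suppose that \eqref{eq:accept} fails along a sequence of points $x\to x^*$ with corresponding $\hat x$. By \eqref{eq:T2} and \eqref{eq:slack}, we have a contradiction as soon as
\begin{equation}\label{eq:easy}
(\delta+\delta(\hat x))^p=o(\mu).
\end{equation}
If $\rho<pq$, then \eqref{eq:easy} holds, because its left side is $O(r^{pq})$ by part (i).

Now assume the subgradient test, so that $y=\hat x$. After passing to a subsequence, either $\Delta\lesssim\mu\delta^2$ or $\mu\delta^2=o(\Delta)$. In the first case, Lemma~\ref{l:a} gives $\delta^p=o(\mu)$ and $a^2\lesssim\mu\delta^2$. Hence $\delta(\hat x)\lesssim S\lesssim\delta$, and \eqref{eq:easy} holds again.

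It remains to treat $\mu\delta^2=o(\Delta)$. By \eqref{eq:phi} and Lemmas~\ref{l:block}(iii) and~\ref{l:a},
\[
m_k(\bar x)=\varphi(x)-\nabla\varphi(x)^Te+\tfrac12e^TM_1e+\tfrac12\mu\delta^2=o(\Delta).
\]
Moreover, $\|v\|\,\|\hat x-\bar x\|\lesssim\mu\delta S=\mu\delta^2+\delta b=o(\Delta)$. Since $v\in\partial m_k(\hat x)$,
\begin{equation}\label{eq:LamDelta}
\Lambda\ge\Delta-m_k(\hat x)\ge\Delta-m_k(\bar x)-\|v\|\,\|\hat x-\bar x\|=(1-o(1))\Delta .
\end{equation}
Lemma~\ref{l:step}, \eqref{eq:expfacts}, and Facts~\ref{f:growth} and~\ref{f:res}(c) give
\[
\delta^{1+p}\|d\|\lesssim\delta^{1+(pq+\tau)/q}=o(\Delta),\qquad\delta^{2p}\|d\|^2\lesssim r^{2(pq+\tau)}=o(\Delta).
\]
By Lemma~\ref{l:a}, the other error terms in \eqref{eq:T3} are $o(\Delta+F(\hat x))$, and $F(\hat x)\le\Delta+B$. Thus \eqref{eq:T3}, \eqref{eq:slack}, and \eqref{eq:LamDelta} yield $(1-o(1))B\le(\vartheta+o(1))\Lambda$. Hence \eqref{eq:accept} eventually holds, a contradiction. \qed

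\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{p:local}, there is a ball around $x^*$ in which $\alpha_k=1$, $r(x^{k+1})\le r(x^k)/2$, and $\|d^k\|\le Cr(x^k)^\tau$. Choose $k_0$ such that
\[
\|x^{k_0}-x^*\|+\frac{Cr(x^{k_0})^\tau}{1-2^{-\tau}}
\]
is smaller than the radius. By induction, all later iterates stay in the ball, and $\sum_{j\ge k}\|d^j\|\lesssim r(x^k)^\tau$ for $k\ge k_0$. Hence $\{x^k\}$ converges, and its limit is the accumulation point $x^*$. Parts (i) and (ii) now follow from Proposition~\ref{p:local}.

In case (iii), $\|d^j\|\lesssim\delta(x^j)$, and $\delta(x^{j+1})\le\delta(x^j)/2$ for large $j$. Therefore
\[
\|x^{k+1}-x^*\|\le\sum_{j>k}\|d^j\|\lesssim\delta(x^{k+1})\lesssim\delta(x^k)^{(1+\rho)q}\le\|x^k-x^*\|^{(1+\rho)q}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{c:LT}}

By Theorem~\ref{thm:main} with $p=q=1$, it suffices to show that $\{x^k\}$ is bounded. Normalize as in \eqref{eq:norm} at any solution. All estimates below are uniform in the position of $x=x^k$, and $o(\cdot)$ refers to $k\to\infty$.

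Proposition~\ref{p:global} and the Luo-Tseng property give $\delta\asymp r\to0$. Lemma~\ref{l:null} gives $\|\nabla^2f(z)Q\|\lesssim\delta(z)$ on all of $\dom g$. The proof of \eqref{eq:T1} therefore yields $\|E(x,\hat x)\|\lesssim(\delta+\delta(\hat x))\|d\|$, where $d=\hat x-x$. From \eqref{eq:mono} and $\|u\|\lesssim\delta^2$, we get
\[
\|d\|\lesssim\delta+\delta^2/\mu\lesssim\delta^{\min\{1,2-\rho\}}\to0.
\]
By \eqref{eq:LT} and \eqref{eq:xi}, $\delta(\hat x)\lesssim\|\xi\|=o(\delta+\delta(\hat x))$. Hence $\delta(\hat x)=o(\delta)$ and $f(\hat x)\le F(\hat x)\le\|\xi\|\delta(\hat x)=o(\delta^2)$.

Since $f(x)=\frac12\|e\|_G^2+O(\delta^3)$ and $\nabla f(x)=Ge+O(\delta^2)$,
\[
B(x,\hat x)=-\tfrac12\|e\|_G^2-e^TGd+o(\delta^2)\le\tfrac12\|d\|_G^2+o(\delta^2)\le(1-\zeta)\Lambda+o(\delta^2).
\]
On the other hand, $\Lambda\ge F(x)-F(\hat x)\gtrsim\delta^2$ by Fact~\ref{f:res}(c). Thus \eqref{eq:accept} holds for large $k$. It follows that $\delta(x^{k+1})=o(\delta(x^k))$, and so $\sum_k\|d^k\|<\infty$. \qed

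\section{Worst-Case Examples}\label{sec:ex}

We now show that the preceding results cannot be improved. In parts (i)--(iii) below, the inner problems are solved exactly and $c,\eta,\theta,\zeta,\beta$ are arbitrary.

\begin{thm}[Tightness]\label{thm:sharp}
Let $p\in(0,2]$, $q\in(0,1]$, and $\rho>0$.
\begin{enumerate}
\item[(i)] If $\sigma>1$, there are a problem satisfying Assumptions~\ref{a:basic}--\ref{a:eb} and points $x_j\to x^*$, $x_j\notin\X$, whose successors $x_j^+$ under \IRPN\ satisfy $r(x_j^+)\asymp r(x_j)^\sigma$. If $\rho\le\nu$, or if $q=1\le p$, these points can be the consecutive iterates of one run.
\item[(ii)] If $q\le1/(1+p)$, there is a problem satisfying Assumptions~\ref{a:basic}--\ref{a:eb} on which \IRPN\ converges at best linearly, whatever $\rho$ is. For $p=2$, its smooth part is a polynomial.
\item[(iii)] If $\rho\ge2$, there is a problem with a Lipschitz Hessian and the Luo-Tseng EB property on which the iterates do not converge.
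\item[(iv)] Let $\rho=1$ and $\beta=1/2$, and fix $\eta,\theta,\zeta$. There is a problem with a Lipschitz Hessian and the Luo-Tseng EB property on which, for all small $c$, some run obeying only \eqref{eq:inex} converges at best linearly.
\end{enumerate}
\end{thm}

\subsection{A Building Block}

Let $t_j>0$ satisfy $t_{j+1}\le t_j/2$ for $j\ge0$. Consider $C^2$ functions, indexed by $j$, whose supports have disjoint interiors and whose $i$-th derivatives are $O(t_j^{p-i})$ for $i=0,1,2$. Their sum is $p$-H\"older if $p\le1$, and it has a $(p-1)$-H\"older derivative if $p>1$. Indeed, the relevant H\"older seminorms of the summands are uniformly bounded by interpolation, and any pair of points involves at most two summands.

Let $\psi(t)=140t^3(1-t)^3$ on $[0,1]$ and $\psi=0$ elsewhere, so that $\int\psi=1$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and
\[
\Psi''(t)=\sum_{j\ge0}\frac{t_j^{1+p}-t_{j+1}^{1+p}}{t_j-t_{j+1}}\;\psi\Big(\frac{t-t_{j+1}}{t_j-t_{j+1}}\Big).
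\]
Then $\Psi$ is convex, is of class $C^{2+p}$, vanishes on $(-\infty,0]$, and satisfies
\begin{equation}\label{eq:Psi}
\Psi'(t_j)=t_j^{1+p},\qquad\Psi''(t_j)=0 .
\end{equation}

Some examples are specified only near the origin. To meet Assumption~\ref{a:basic}, we then restrict $f$ to a small closed cube and $g$ to a smaller one. These constraints are inactive in all computations.

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}

Put $s=1/q$, so that $1\le s<1+p$. Proposition~\ref{p:local} provides the unit step and the upper bound, so only the lower bound is needed. Write $r=r(x)$ and $r^+=r(x^+)$.

\emph{Case 1: $\rho\le\nu$.} Here $\sigma=q+\rho$. Take $f=0$ and $g(x)=|x|^{1+s}/(1+s)$ on $\R$, so that $r\asymp|x|^s$ near $0$. For $x>0$, the step satisfies $(x^+)^s=\mu(x-x^+)$. Since $\mu x\asymp r^\sigma=o(x^s)$, we have $x^+=o(x)$. Hence $r^+\asymp r^\sigma$ at every step.

\emph{Case 2: $\rho>\nu=pq$.} Here $\sigma=(1+2p)q-\rho>1$, so $p<\rho s<2p$. Let $t_j=4^{-j}$. Let $\chi$ be smooth, supported in $[-\frac12,\frac12]$, and equal to the identity on $[-\frac14,\frac14]$. Put
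\begin{gather*}
\Gamma(u,t)=\sum_{j\ge1}t_j^{2+p}\chi(u/t_j)\,\chi(t/t_j-1),\\
f(u,t)=\tfrac12u^2+K\Psi(t)+Kt_+^{2+2p}+\Gamma(u,t),\qquad g(u,t)=\frac{t_+^{1+s}}{1+s}.
\end{gather*}
The observation above, applied to $\nabla^2\Gamma$, shows that $f$ is of class $C^{2+p}$.

We have $\|\nabla^2\Gamma\|\lesssim t_+^p$. Moreover, $\Gamma_{tt}$ vanishes unless $t_j/4\le|t-t_j|\le t_j/2$ for some $j\ge1$, and there $\Psi''(t)\gtrsim t^p$. Thus, for a large constant $K$ and near the origin,
\[
f_{uu}\ge\tfrac12,\qquad f_{tt}\ge2Kt_+^{2p},\qquad f_{ut}^2\le Kt_+^{2p},
\]
so $f$ is convex. Since $|\Gamma|\lesssim t_+^{2+p}$, we have $F\gtrsim u^2+t_+^{1+s}$. Hence $\X=\{u=0,\ t\le0\}$ locally, and Assumption~\ref{a:eb} holds by Fact~\ref{f:growth}.

At $x=(0,t_j)$, \eqref{eq:Psi} gives
\[
f_u=0,\quad f_t\asymp t_j^{1+p},\quad f_{uu}=1,\quad f_{ut}=t_j^p,\quad f_{tt}=O(t_j^{2p}).
\]
Fact~\ref{f:res}(a) and the EB give $r\asymp t_j^s$. Therefore $t_j^{2p}=o(\mu)$ and $\mu=o(t_j^p)$. The solution of $(G+\mu I)d=-\nabla f(x)$ then satisfies
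\[
-d_t\asymp t_j^{1+p}/\mu\asymp r^\tau,\qquad d_u=-t_j^pd_t/(1+\mu).
\]
As $t_j=o(|d_t|)$, the point $x+d$ lies in $\{t<0\}$, where $g=0$ and $f=u^2/2$. So it minimizes the model, and $r^+=|d_u|\asymp r^{pq+\tau}=r^\sigma$.

\emph{Case 3: $\rho>\nu=(1+q)/2$ and $\nu<pq$.} Here $\sigma=\nu+\tau$. Let $t_j=4^{-j}$ and $\gamma=(1+s)/2$. In the variables $(u,z,t)$, write $h=u+z$ and take
\[
f=\frac{u^2}2+\frac{h^2}{2(1+t)}+\Psi(t),\qquad g=\text{the indicator of }\{z\ge t_+^\gamma\}.
\]
Both functions are convex, and $F\gtrsim u^2+z^2+t_+^{1+s}$. Thus $\X=\{u=z=0,\ t\le0\}$, Assumption~\ref{a:eb} holds, and $N$ is the $t$-axis.

Let $t=t_j$ and $x=(-t^\gamma/2,\,t^\gamma,\,t)$. Adding the normal vector $\frac h{1+t}(0,-1,\gamma t^{\gamma-1})$ to $\nabla f(x)$ gives a subgradient of $F$ of norm $O(t^{\gamma+1}+t^{2\gamma-1}+t^{1+p})$. This is $O(t^s)$, because $s<1+p\le3$. Together with the EB, it gives $r\asymp t^s$ and $h\asymp r^\nu$.

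Proposition~\ref{p:local} gives $r^+=o(r)$ and $d\to0$. By Lemma~\ref{l:a} and the EB, $h^+=o(h)$ and $t^+\le\delta(x^+)=o(t)$. In particular, $-d_t\gtrsim r^q$. The normals to $\dom g$ at $x^+$ have non-negative $t$-component. Hence the optimality condition of the model and \eqref{eq:Psi} give
\[
-\mu d_t\ge t^{1+p}-\frac{h^2}{2(1+t)^2}-\frac{h(h^+-h)}{(1+t)^2}+\frac{h^2d_t}{(1+t)^3}=t^{1+p}+(\tfrac12+o(1))h^2\gtrsim r^{q+\lambda}.
\]
The two lower bounds together give $|d_t|\gtrsim r^\tau$.

Since $g$ does not depend on $u$, the optimality condition in $u$ yields
\[
f_u(x^+)=E(x,x^+)_u-\mu d_u=h^+\Big(\frac1{1+t^+}-\frac1{1+t}\Big)+\frac{hd_t}{(1+t)^2}-\mu d_u .
\]
We have $|d_u|\le a+a(x^+)\lesssim h$. Also $\mu=o(|d_t|)$, because $\rho>q$. Therefore
\[
r^+\ge|f_u(x^+)|=(1+o(1))\,h|d_t|\gtrsim r^{\nu+\tau}=r^\sigma .
\]

\emph{A single run for $q=1\le p$.} Case 1 covers $\rho\le1$, so let $1<\rho<2$. Take $f(u,t)=u^2/(2(1+t))$ and $g=0$ near the origin, so that $r\asymp|u|$. With $h=u/(1+t)$, we have $\nabla f=(h,-h^2/2)^T$ and $G=(1,-h)^T(1,-h)/(1+t)$. The system $(G+\mu I)d=-\nabla f$ gives
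\[
\mu(hd_u+d_t)=-h^2/2,\qquad u^+=hd_t-(1+t)\mu d_u .
\]
Proposition~\ref{p:local} implies $|d_u|\lesssim|u|$. Hence $u^+=-h^3/(2\mu)+O(|u|^{1+\rho})$. Thus $r^+\asymp r^{3-\rho}=r^\sigma$ at every step of a run started near the origin with $u\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)--(iv)}

\emph{Part (ii).} Let $f(x)=|x|^{2+p}$, and let $g$ be the indicator of $[-1,1]$. The EB holds at $0$ for every $q\le1/(1+p)$. For $x^k\ne0$, we have $|d^k|\le|f'(x^k)|/f''(x^k)=|x^k|/(1+p)$. Hence $|x^{k+1}|\ge p|x^k|/(1+p)$.

\medskip
\emph{Part (iii).} Choose $l>0$ with $8cl\le1$ and $\theta(1+2l)<1/2$. Starting from a small $t_0>0$, define
\[
\mu_j=c\,\|(t_j+t_j^2,\ t_j^2)\|^\rho,\qquad t_{j+1}=\frac{t_j^2-\mu_jt_j}{1+\mu_j}.
\]
Since $\rho\ge2$, we have $\mu_j\le4ct_j^2$ and $0<t_{j+1}\le t_j^2\le t_j/2$. Build $\Psi$ from this sequence with $p=1$, and take
\[
f(u,z)=\tfrac12u^2+\Psi(u+z-l)+\Psi(-u-z-l),\qquad g=\text{the indicator of }\{|z|\le l\}.
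\]
Then $\X=\{0\}\times[-l,l]$ and $F\ge\delta^2/2$, so the Luo-Tseng property holds.

At $x=(t_j,l)$, we have $R(x)=\nabla f(x)=(t_j+t_j^2,t_j^2)$, $G=\operatorname{diag}(1,0)$, and $\mu=\mu_j$. The model is separable. Because $t_j^2\ge2l\mu_j$, its minimizer is $(-t_{j+1},-l)$. The decrease in $F$ is at least $(t_j^2-t_j^4)/2$, while $\Lambda=(1+2l+O(t_j))t_j^2$. Thus the unit step is accepted if $t_0$ is small. As $f$ and $g$ are even, the run from $(t_0,l)$ is $x^k=(-1)^k(t_k,l)$, which does not converge.

\medskip
\emph{Part (iv).} Build $\Psi$ from $t_j=2^{-j}$ with $p=1$. By scaling, $\Psi(t_j)=\gamma_0t_j^3$ for a constant $\gamma_0\in(0,1)$. Take
\[
f(u,z)=K\Psi(u),\qquad g(u,z)=\tfrac12u^2+M|z|,\qquad K=\eta/8,\quad M=24/\eta,
\]
and let $c\le(1-\zeta)(1-\gamma_0)K$. The function $F$ has bounded level sets and grows quadratically near its unique minimizer $0$, so the Luo-Tseng property holds.

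Let $x=(t,z)$, where $t=t_j$ is small and $M|z|\le2t^2$. Then $G=0$, $t/2\le r\le t$, and $\mu\le ct$. Choose $\hat x=(0,\hat z)$ with $z\hat z\le0$ and $M|\hat z|=F(x)$, which is at most $3t^2$. Then $F(\hat x)=F(x)$, so
\[
\Lambda=B(x,\hat x)=(1-\gamma_0)Kt^3>0.
\]
This point satisfies \eqref{eq:inex}, because
\[
\|R_k(\hat x)\|\le\frac{|Kt^2-\mu t|}2+|\hat z|\le\frac{\eta t^2}4\le\eta r^2,\qquad\frac\mu2\|\hat x-x\|^2\le ct^3\le(1-\zeta)\Lambda .
\]
The unit step gives no decrease and is rejected. The half step decreases $F$ by at least $t^2/8$, owing to the term $u^2/2$, and the decrease in $\ell_k$ differs from that in $F$ by $O(t^3)$. So the half step is accepted. It leads to $(t/2,z^+)$ with
\[
M|z^+|=\tfrac12\big(\tfrac12t^2+K\Psi(t)\big)\le2(t/2)^2.
\]
The construction can therefore be repeated, and the first coordinate is exactly halved in every iteration. \qed

\section{Conclusions}\label{sec:concl}

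We have determined the exact one-step order of \IRPN\ in terms of the smoothness of $f$, the error bound exponent, and the regularization exponent, throughout the range $\sigma>1$. With a Lipschitz third derivative, the method is superlinearly convergent for every $q>1/3$, and further smoothness does not lower this threshold. Under the Luo-Tseng property, with the subgradient test, the exact worst-case order is $2-|\rho-1|$ on the maximal range $0<\rho<2$, with no restriction on the constants.

Two questions remain open. Outside the cases named in Theorem~\ref{thm:sharp}(i), our lower bounds concern single steps, so the order along an entire run might be larger than $\sigma$. We also do not claim that $\sigma>1$ is necessary for $R$-superlinear convergence for every triple $(p,q,\rho)$.

\end{document}
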